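\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Ricci-Flow Surgery: A Sharp Threshold for Recovering\\ Arbitrarily Linked Cliques by Discrete Ricci Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Ricci flow \citep{ni} changes the edge lengths of a graph according to their curvature, after which communities are found by cutting the long edges. \citet{qh} support this procedure with a theorem about the symmetric graphs $G(a,b)$, in which each gateway node has $a$ neighbors inside its clique and $b<a$ neighbors outside. We extend the theorem to any number of large cliques of unequal sizes, each with a small fraction of gateway nodes, with no symmetry or single-link assumption on the edges between them. On this class we find the sharp threshold $\lambda^*$ for the ratio of outside to inside neighbors. It always exceeds $1$, and it lies between $1.47$ and $1.48$ for the practical parameters $\alpha=1/2$, $p=2$ with unit step. Below the threshold, cutting at the mean edge length recovers all communities exactly, from a logarithmic number of iterations up to an exponentially large one. Both ends of this window are optimal up to constants. Above the threshold there are graphs on which every cutoff fails throughout the window. On $G(a,b)$ itself, for all $a,b\ge2$, we show that the transition occurs at $b=\lceil 3a/2\rceil$.
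\end{abstract}

\section{Introduction}

Ollivier's Ricci curvature \citep{ollivier} compares the distance between two nodes with the transport distance between their neighborhoods. It tends to be positive inside a dense group and negative on an edge between groups. \citet{ni} turned this observation into a community detection method, which evolves the edge lengths by curvature and then removes the long edges. The removal is called surgery. \citet{qh} use a normalized version of the method, with the mean edge length as cutoff, to filter text chunks in retrieval-augmented generation.

The supporting theory has centered on one family of graphs. The graph $G(a,b)$ consists of $b+1$ cliques on $a+1$ nodes, with one node chosen from each clique and all chosen nodes joined to each other. \citet{ni} proved that the flow with uniform neighbor measures separates its edge types when $a>b\ge2$. The main theorem of \citet{qh} is the normalized form of this result. They also prove an ordering of the edge types, and the relative decay of one type, for the nonlinear measures used in practice. They describe their cutoff as heuristic. \citet{tian} and \citet{feng} analyze the flow on the same family. These arguments use symmetry to reduce the flow to three numbers. For stochastic block models, \citet{kotharkar} shows that a different curvature reweighting, in which the transport metric stays fixed, follows a two-variable recursion for a bounded number of steps.

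We study the flow of \citet{qh} with its evolving metric, its nonlinear measures and its cutoff, and ask how many outside neighbors a node can have before the method fails. Our contributions are the following.
\begin{enumerate}
\item We replace $G(a,b)$ by a class of graphs with unequal cliques, many gateway nodes per clique and arbitrary patterns of links. We replace the condition $b/a<1$ by the sharp condition $\lambda<\lambda^*$ on the ratio of outside to inside neighbors (Theorem~\ref{thm:main}).
\item We strengthen the conclusion from an ordering of edge types to exact recovery by the mean-length cutoff. If $\rho$ is the fraction of inter-community edges, then for the practical parameters recovery holds from iteration $\log_2(1/\rho)+O(1)$ to iteration $\exp(c\rho^{-2})$. Neither end can be improved beyond the constants (Proposition~\ref{prop:window}).
\item On $G(a,b)$ we locate the transition at $b=\lceil3a/2\rceil$, with no largeness assumption and no limit on the number of iterations. We also show that the mean-length cutoff eventually fails for uniform measures, whereas below the transition it succeeds for the practical ones (Theorem~\ref{thm:gab}).
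\end{enumerate}

Section~\ref{sec:pre} defines the graph class and the flow. Section~\ref{sec:main} states the results, constructs the extremal graphs and evaluates the threshold. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Communities and Gateways}

Let $G=(V,E)$ be a finite connected graph whose nodes are partitioned into at least two cliques, called \emph{communities}. A node is a \emph{gateway} if it has a neighbor in another community. The other nodes of a community $C$ form its \emph{core} $C^\circ$, and an edge inside a core is a \emph{core edge}. Put $a_C=|C|-1$. We call $G$ a \emph{$(\lambda,\gamma)$-graph} if, for every community $C$,
\begin{enumerate}[(G1)]
\item each node of $C$ has at most $\lambda a_C$ neighbors outside $C$;
\item $C$ has at most $\gamma a_C$ gateways, and each node of $C$ has at most $\gamma a_C$ neighbors in any one other community.
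\end{enumerate}
We write $\rho$ for the fraction of edges that join different communities. For example, $G(a,b)$ is a $(b/a,1/a)$-graph with $\rho=b/(b+a(a+1))$.

\subsection{Discrete Ricci Flow}

Fix $\alpha\in[0,1)$, $p\ge0$ and a step size $\varepsilon\in(0,1]$, and put
\[
\beta=1-\alpha,\qquad \theta=\varepsilon\beta,\qquad q=1-\theta .
\]
Given edge weights with path metric $d$, the node measures and the curvature are, as in \citet{ni},
\begin{equation}\label{eq:curv}
K_u(v)=\frac{e^{-d(u,v)^p}}{\sum_{v'\sim u}e^{-d(u,v')^p}}\quad(v\sim u),\qquad
m_u=\alpha\delta_u+\beta K_u,\qquad
\kappa(uv)=1-\frac{W(m_u,m_v)}{d(u,v)} ,
\end{equation}
where $W$ is the $1$-Wasserstein distance for $d$. By the \emph{practical parameters} we mean $(\alpha,p,\varepsilon)=(1/2,2,1)$.

\section{Ricci-Flow Surgery}\label{sec:main}

Algorithm~\ref{alg} is the flow of \citet{qh}. They apply the cutoff to the edges at a query node, and we apply it to all edges. We say that surgery is \emph{exact} at iteration $n$ if the edges with $\bar w_n>1$ are precisely the inter-community edges.

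\begin{algorithm}[h]
\caption{Normalized Ricci Flow with Surgery at the Mean}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A graph $G$, parameters $\alpha,p,\varepsilon$, and an iteration budget $M$.
\STATE Set $\bar w_0\equiv1$.
\FOR{$n=0,\dots,M-1$}
\STATE Obtain $\kappa_n$ from $\bar w_n$ by \eqref{eq:curv}.
\STATE Let $\bar w_{n+1}$ be $(1-\varepsilon\kappa_n)\bar w_n$ divided by its mean over $E$.
\ENDFOR
\STATE Delete the edges with $\bar w_M>1$.
\end{algorithmic}
\end{algorithm}

For related flows on general graphs, \citet{bai} and \citet{ma} prove existence and uniqueness in continuous time. \citet{limunch} prove convergence of a discrete flow with surgery when the random walk is fixed. These results do not identify the partition that the flow produces.

Our threshold is defined by a recursion in two variables. For $\theta<1$ and $\lambda>0$, put $h=\theta/q$, $D_n=3(1+h)^n$, $X_0=Y_0=1$, and
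\begin{equation}\label{eq:rec}
s_n=\frac{\lambda}{\lambda+\exp(X_n^p-Y_n^p)},\qquad
X_{n+1}=X_n+h(1-s_n)D_n,\qquad
Y_{n+1}=Y_n+hs_n(X_n+Y_n).
\end{equation}
In units of a core edge, $X_n$ will bound the inter-community edges from below, $Y_n$ will bound the gateway-to-core edges from above, and $D_n$ will bound the distances between cores from below. Define
\[
\lambda^*=\lambda^*(p,\theta)=\sup\{\lambda>0:\ X_n\ge Y_n\text{ for all }n\},
\qquad
T=\left\lceil\frac{\log(1/\rho)}{\log(1/q)}\right\rceil .
\]

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $p\ge5/4$ and $\theta<1$. Then $1<\lambda^*<3/2$, and $1.47<\lambda^*<1.48$ for the practical parameters.
\begin{enumerate}[(i)]
\item Let $0<\lambda<\lambda^*$. There are constants $c_0,c>0$ and $N$, depending only on $\lambda,\alpha,p,\varepsilon$, with the following property. On every $(\lambda,\gamma)$-graph with $\gamma\log(1/\rho)\le c_0$, surgery is exact at every iteration
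\begin{equation}\label{eq:window}
T+N\le n\le\exp(c\rho^{-p}).
\end{equation}
More precisely, for these $n$,
\begin{equation}\label{eq:concl}
\begin{aligned}
\bar w_n&\ge c/\rho>1&&\text{on inter-community edges},\\
\bar w_n&\le\tfrac12q^{(n-T-N)/2}+\exp(-c\rho^{-p})<1&&\text{on intra-community edges}.
\end{aligned}
\end{equation}
\item Let $\lambda>\lambda^*$. There are constants $c>0$ and $N$, and a sequence of $(\lambda,\gamma)$-graphs with $\gamma\log(1/\rho)\to0$, on which no cutoff recovers the communities at any iteration in \eqref{eq:window}. At each such iteration some intra-community edge has weight at least $c/\rho>1$ and some inter-community edge has weight less than $1$.
\end{enumerate}
\end{theorem}

For instance, the condition on $\gamma$ holds if the community sizes lie between $a$ and $a^{10}$ and each community has at most $c'a/\log a$ gateways, for a small constant $c'$. The gateways may then be linked in any way that respects (G1) and makes the graph connected. The number of communities is unrestricted.

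On $G(a,b)$ we can treat all sizes and all iterations. Let $x_n$, $y_n$ and $z_n$ be the weights of the gateway-to-gateway, gateway-to-core and core edges.

\begin{theorem}[The transition on $G(a,b)$]\label{thm:gab}
Let $a,b\ge2$, $0<\varepsilon\le1$ and $b^*=\lceil3a/2\rceil$.
\begin{enumerate}[(i)]
\item Let $p=0$ and $0\le\alpha<1$. Then $z_n/x_n\to0$ and $y_n/x_n\to k$, where $k$ is the positive root of
\[
Q(k)=2a^2k^2+(a^2-ab+b)k-ab .
\]
We have $k<1$ if and only if $b\le b^*$. For every $a$ and $b$, surgery at the mean fails to be exact for all large $n$.
\item Let $p\ge0$ and $1/2\le\alpha<1$. If $b<b^*$, then $x_n>y_n>z_n$ for all $n\ge1$. If $b>b^*$, then $y_n\ge x_n$ for all $n$.
\item Let $p\ge2$, $1/2\le\alpha<1$ and $b<b^*$. Then surgery is exact at every $n\ge1+\frac6\theta\log\frac{2a}{\theta\rho}$, and
\[
\limsup_{n\to\infty}y_n/x_n\le3\exp\big(-(2\rho)^{-p}\big).
\]
\end{enumerate}
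\end{theorem}

\begin{proposition}[Optimality of the window]\label{prop:window}
Let $p\ge5/4$ and $1/2\le\alpha<1$, and take $N$ from Theorem~\ref{thm:main}(i) with $\lambda=1$.
\begin{enumerate}[(i)]
\item There is a constant $N'$ such that, for all large $a$, surgery on $G(a,a)$ is not exact at any $n<T-N'$.
\item There is a sequence of $(1,\gamma)$-graphs with $\gamma\log(1/\rho)\to0$ on which surgery fails to be exact at some $n$ with $T+N\le n\le\exp((4/\rho)^p)$.
\end{enumerate}
\end{proposition}

The case $\alpha=0$, $a>b$ of Theorem~\ref{thm:gab}(i) is the theorem of \citet{ni} and \citet{qh}. Their conclusion that intra-community edges shrink faster has to be read as $k<1$ for gateway-to-core edges. The stronger assertion $y_n=o(x_n)$, made at the end of the proof in \citet{qh}, does not hold, because $k>0$. Parts (i) and (iii) together show that the exponential discount in \eqref{eq:curv} is what makes the mean a valid cutoff in the long run.

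Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, in two stages. For a bounded number of steps, the recursion \eqref{eq:rec} bounds the flow on all $(\lambda,\gamma)$-graphs at once. The key is to control distances between non-adjacent nodes as well as edge lengths, which accounts for every possible shortcut. We then show that a large enough constant gap between the two kinds of edges is amplified and persists. Theorem~\ref{thm:gab} and Proposition~\ref{prop:window} are proved in Appendices~\ref{app:gab} and~\ref{app:window}.

\subsection{Graph construction from affine planes}\label{sec:construction}

Since $\lambda^*<3/2$, the graphs $G(a,b)$ are not the hardest members of the class. The extremal graphs are obtained by adding shortcuts to them. Fix $\lambda>1$ and a large prime $r$, and put $b=r^2-1$ and $a=\lceil b/\lambda\rceil$. Index the communities $C_P$ of $G(a,b)$ by the points $P$ of the affine plane $\mathbb F_r^2$, and call the gateway $u_P$ of $C_P$ its \emph{hub}. In $C_P$ choose $r+1$ further nodes $g_{P,H}$, one for each line $H$ through $P$. For each line $H$, join the nodes $g_{P,H}$ with $P\in H$ to each other. We call these new edges \emph{shortcuts}.

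The result $G_r$ is a $(\lambda,\gamma)$-graph with $\gamma=(r+2)/a=O(1/r)$ and $\rho\asymp r^{-2}$. The shortcuts give mass a second route between any two cores, which slows the stretching of the hub-to-hub edges. For $\lambda>\lambda^*$ we show that the flow detaches all hubs from their communities and keeps them together.

\subsection{Illustrative example}\label{sec:example}

For the practical parameters we have $h=1$, and \eqref{eq:rec} gives
\[
s_0=\frac{\lambda}{1+\lambda},\qquad X_1-Y_1=3-5s_0,\qquad X_1+Y_1=5-s_0,\qquad X_2-Y_2=9-5s_0-s_1(11-s_0).
\]
Table~\ref{tab} lists the values for two choices of $\lambda$. For $\lambda=1.48$ the order of $X_n$ and $Y_n$ is reversed at the second step. For $\lambda=1.47$ the order is kept and $s_2<1/2$, which by Lemma~\ref{lem:rec} keeps it forever.

\begin{table}[h]
\centering
\caption{The first steps of \eqref{eq:rec} for $p=2$ and $h=1$ (rounded).}\label{tab}
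\begin{tabular}{cccccc}
\toprule
$\lambda$&$s_0$&$X_1-Y_1$&$s_1$&$X_2-Y_2$&$s_2$\\
\midrule
1.47&0.59514&0.02429&0.56912&$\phantom{-}0.1027$&0.357\\
1.48&0.59677&0.01613&0.57957&$-0.0133$&0.627\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}\label{sec:disc}

Theorem~\ref{thm:main} shows that the flow can classify a node correctly even when most of its neighbors lie in other communities. Proposition~\ref{prop:window} shows that on this class the guarantee has to be a finite-time one, since the flow can lose the correct partition after holding it for an exponentially long time.

The communities must be cliques with few gateways, and the constants in Theorem~\ref{thm:main} are not optimized, so that theorem concerns large communities. It does not cover the retrieval graphs of \citet{qh}, in which the query is adjacent to every chunk, and we make no claim about question-answering accuracy. We leave open the case $\lambda=\lambda^*$, the range $p<5/4$ in Theorem~\ref{thm:main}, and the single value $b=b^*$ in Theorem~\ref{thm:gab}(ii).

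\section*{Impact Statement}
This work is theoretical and uses no data. Its guarantees apply to the stated graph classes and do not certify any deployed retrieval system.

\appendix
\section*{Appendix}

\section{Theoretical foundation}

We bound $W$ from below by the easy half of Kantorovich duality. If $f(u)+g(v)\le d(u,v)$ for all $u,v$, then $W(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu$. In particular $W(\mu,\nu)\ge|\int f\,d\mu-\int f\,d\nu|$ for every $1$-Lipschitz $f$.

It is convenient to normalize only inside the node measures. Let $w_0\equiv1$ and $w_{n+1}=(1-\varepsilon\kappa_n)w_n$, with $\kappa_n$ as in Algorithm~\ref{alg}. Let $\sigma_n$ be the mean of $w_n$, so that $\bar w_n=w_n/\sigma_n$. Let $d_n$ and $W_n$ be the path metric and the Wasserstein distance of $w_n$. The measures $K_u$ and $m_u$ are always computed from $\bar w_n$. Put
\[
\Gamma_n(u,v)=(1-\varepsilon)d_n(u,v)+\varepsilon W_n(m_u,m_v).
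\]
The next lemma is elementary. Its passage from edges to arbitrary pairs is the usual argument along geodesics \citep{ollivier}.

\begin{lemma}\label{lem:basic}
For every $n$, we have $w_{n+1}=d_{n+1}=\Gamma_n$ on edges and $d_{n+1}\ge\Gamma_n$ on all pairs. Moreover $\max w_{n+1}\le3\max w_n$, and for each edge $uv$,
\begin{align}
w_{n+1}(uv)&\le q\,w_n(uv)+\theta\,W_n(K_u,K_v),\label{eq:up}\\
w_{n+1}(uv)&\ge(q-\theta K_v(u))\min w_n.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
If $w_n=d_n$ on edges, as is true for $n=0$, then $w_{n+1}=\Gamma_n$ on edges. Since $\Gamma_n$ satisfies the triangle inequality, every path from $u$ to $v$ has $w_{n+1}$-length at least $\Gamma_n(u,v)$. This proves the first sentence by induction. Convexity of $W_n$ gives \eqref{eq:up}, and $W_n(K_u,K_v)\le3\max w_n$ gives the bound on the maximum. Finally, a mass of at least $\alpha-\beta K_v(u)$ must leave $u$, which gives \eqref{eq:low}.
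\end{proof}

The weights stay positive in all ranges considered below, with one exception. The core edges of $G(a,b)$ vanish when $p=0$, $\varepsilon=1$ and $\alpha=1/(a+1)$, and there we continue the flow by $w_{n+1}=\Gamma_n$.

The weights $w_n$ are invariant under the automorphisms of $G$, and every permutation of a core is an automorphism. Hence, for $u\in C$, the weight $w_n(uv)$ is the same for all $v\in C^\circ\setminus\{u\}$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, $p\ge5/4$ and $\theta<1$.

\subsection{The recursion}

The first lemma says that a gateway is pulled away from its core most strongly when its outside edges are as short and as numerous as possible.

\begin{lemma}\label{lem:pull}
Let $X\ge Y\ge1$, $0<\lambda\le3/2$ and $s=\lambda/(\lambda+e^{X^p-Y^p})$. If $0\le y\le Y$ and $\nu$ is a measure on $[X,\infty)$ of total mass at most $\lambda$, then
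\[
\frac{\int(t+y)e^{-t^p}\,d\nu(t)}{e^{-y^p}+\int e^{-t^p}\,d\nu(t)}\le s(X+Y).
\]
\end{lemma}

\begin{proof}
The left side is nondecreasing in $y$, so take $y=Y$. Put $J=X+Y$ and $\psi(t)=(t+Y-sJ)e^{-t^p}$. The claim is that $\int\psi\,d\nu\le sJe^{-Y^p}$. Since $s\le3/5$, for $t\ge X$ we have
\[
pt^{p-1}(t+Y-sJ)\ge p(1-s)J\ge\tfrac54\cdot\tfrac25\cdot2=1 .
\]
Thus $\psi$ is positive and nonincreasing on $[X,\infty)$, and $\int\psi\,d\nu\le\lambda(1-s)Je^{-X^p}=sJe^{-Y^p}$.
\end{proof}

\begin{lemma}\label{lem:rec}
Put $J_n=X_n+Y_n$.
\begin{enumerate}[(i)]
\item For every $\lambda$, we have $J_{n+1}=J_n+h((1-s_n)D_n+s_nJ_n)$ and $J_n<D_n\le X_n+2Y_n$.
\item If $\lambda<\lambda^*$, then $X_n\ge Y_n$ for all $n$, $X_n\to\infty$, and $Y_n$ is bounded.
\item If $\lambda>\lambda^*$, then $Y_n\to\infty$ and $X_n$ is bounded.
\item If, for some $n\ge1$, we have $s_n<1/2$ and $X_j>Y_j$ for $1\le j\le n$, then $\lambda<\lambda^*$.
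\item The bounds on $\lambda^*$ in Theorem~\ref{thm:main} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity is immediate. The inequalities hold at $n=0$ and follow by induction from
\begin{align*}
D_{n+1}-J_{n+1}&=(1+hs_n)(D_n-J_n),\\
X_{n+1}+2Y_{n+1}-D_{n+1}&=(X_n+2Y_n-D_n)+hs_n(2J_n-D_n).
\end{align*}
The first line also shows that $J_n/D_n$ is strictly increasing. We record that
\begin{equation}\label{eq:gap}
(Y_{n+1}-X_{n+1})-(Y_n-X_n)=hD_n\phi_n,\qquad \phi_n=s_n(1+J_n/D_n)-1 .
\end{equation}
Let $\mathcal S$ be the set whose supremum defines $\lambda^*$. It is closed in $(0,\infty)$. It is contained in $(0,3/2]$ because $\phi_0=5s_0/3-1$.

(ii) Choose $\bar\lambda\in\mathcal S$ with $\bar\lambda>\lambda$, and mark its sequences with bars. Suppose that $X_n\ge\bar X_n$ and $Y_n\le\bar Y_n$. Then $s_n<\bar s_n\le3/5$. Lemma~\ref{lem:pull} for the barred quantities, with $\nu=\lambda\delta_{X_n}$ and $y=Y_n$, gives $s_nJ_n\le\bar s_n\bar J_n$. So both inequalities persist, and $X_n-\bar X_n$ is strictly increasing. Hence $X_n-Y_n\ge g:=X_1-\bar X_1>0$ for $n\ge1$. Also $X_{n+1}\ge\frac25hD_n$, so $X_n$ grows exponentially. Since $s_n\le\lambda\exp(-gX_n^{p-1})$ for $n\ge1$, the sum $\sum s_nD_n$ converges, and $Y_n$ is bounded.

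(iii) Let $j$ be the first index with $Y_j>X_j$, so that $\phi_{j-1}>0$. If $n\ge j$ and $Y_n>X_n$, then $s_n>\lambda/(1+\lambda)\ge s_{j-1}$, and hence $\phi_n\ge\phi_{j-1}$. By induction and \eqref{eq:gap}, $Y_n-X_n$ grows exponentially. Since $1-s_n\le\lambda^{-1}e^{-(Y_n-X_n)}$ for $n\ge j$, the sum $\sum(1-s_n)D_n$ converges, and $X_n$ is bounded.

(iv) If $s_n<1/2$ and $X_n>Y_n$, then $\phi_n<0$. Both $X-Y$ and $Y$ increase in the next step, so $s_{n+1}<s_n$. By induction $\lambda\in\mathcal S$. The hypothesis is an open condition on $\lambda$, so $\lambda<\lambda^*$.

(v) For $\lambda=1$, part (iv) applies with $n=1$. For $\lambda=3/2$ we have $\phi_0=0$, so $X_1=Y_1$, $s_1=s_0$ and $\phi_1>0$. Thus $3/2\notin\mathcal S$, and $\lambda^*<3/2$ because $\mathcal S$ is closed. By (ii), $\mathcal S=(0,\lambda^*]$. The bounds for the practical parameters now follow from Table~\ref{tab} and (iv).
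\end{proof}

\subsection{Comparison with the recursion}\label{app:compare}

In this subsection $G$ is a $(\lambda,\gamma)$-graph and $n$ is fixed. Implied constants depend only on $n,\lambda,\alpha,p,\varepsilon$, and $\gamma$ is small in terms of these. We write $A\succeq B$ or $B\preceq A$ for $A\ge B-O(\gamma)$, and $A\approx B$ for $A=B+O(\gamma)$. For measures, $\approx$ refers to total variation. Distances and transport costs are taken in the metric $\ell_n=q^{-n}d_n$. Let $U_C$ be the uniform measure on $C^\circ$, and put $s(u)=K_u(V\setminus C)$ for $u\in C$.

Each community has a gateway, so $1/a_C\le\gamma$. At most $\sum_C\gamma(1+\lambda)a_C^2\le2\gamma(1+\lambda)|E|$ edges meet a gateway. We claim that
\begin{equation}\label{eq:facts}
1\preceq\ell_n\le(3/q)^n\ \text{ on edges},\qquad \ell_n\approx1\ \text{ on core edges}.
\end{equation}
If this holds at time $n$, then $q^{-n}\sigma_n\approx1$, so $\bar w_n\approx\ell_n$ on edges. For $u\in C$, every atom of $K_u$ is then $O(1/a_C)$. By (G2) and the symmetry of the core, this has two consequences:
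\begin{itemize}
\item $K_u$ gives mass $O(\gamma)$ to the gateways of $C$, and to any one other community;
\item the restriction of $K_u$ to $C$ is $\approx(1-s(u))U_C$.
\end{itemize}
Lemma~\ref{lem:basic} now gives \eqref{eq:facts} at time $n+1$, so all these statements hold by induction.

Consider the following four bounds, which hold at $n=0$.
\begin{enumerate}[(a)]
\item $\ell_n(u,v)\succeq X_n$ whenever $u$ and $v$ lie in different communities.
\item $\ell_n(u,v)\succeq J_n$ if, in addition, one of them is a core node.
\item $\ell_n(u,v)\succeq D_n$ if, in addition, both are core nodes.
\item $\ell_n(u,v)\preceq Y_n$ whenever $u\in C$ and $v\in C^\circ$.
\end{enumerate}

\begin{lemma}\label{lem:compare}
If (a)--(d) hold at time $n$, then (a)--(c) hold at time $n+1$. If also $\lambda\le3/2$ and $X_n\ge Y_n$, then (d) holds at time $n+1$.
\end{lemma}

\begin{proof}
We drop the index $n$ from $X,Y,J,D,s$. By (a), (d) and (G1), every node satisfies
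\[
s(u)\preceq\frac{\lambda e^{-X^p}}{\lambda e^{-X^p}+e^{-Y^p}}=s .
\]
Since $1-\varepsilon+\varepsilon\alpha=q$, Lemma~\ref{lem:basic} gives, for any pair $u,v$,
\begin{equation}\label{eq:rule}
\ell_n(u,v)\succeq A\ \text{ and }\ W(m_u,m_v)\succeq\alpha A+\beta B
\quad\Longrightarrow\quad \ell_{n+1}(u,v)\succeq A+hB .
\end{equation}

\emph{Bounds (b) and (c).} Let $u\in C^\circ$ and $v\in C'\ne C$. Take the $1$-Lipschitz function $f=\min\{\ell_n(\cdot,C^\circ),D\}$. Then $\int f\,dm_u\approx0$. Also $f\succeq D$ on $C'^\circ$, $f\succeq J$ off $C$, and $K_v(C)=O(\gamma)$. As $J<D$ and $s(v)\preceq s$,
\[
W(m_u,m_v)\succeq\alpha J+\beta\big((1-s)D+sJ\big).
\]
Now \eqref{eq:rule} and Lemma~\ref{lem:rec}(i) give (b). If $v\in C'^\circ$, the same function gives $W(m_u,m_v)\succeq D$, and hence (c).

\emph{Bound (a).} By (b), we may assume that $u\in C$ and $v\in C'$ are gateways. Put $Z=V\setminus(C\cup C')$. Let $f$ equal $D/2$ on $C^\circ$, $X/2$ at $u$, $0$ on $Z$, and $-D$ elsewhere. Define $g$ in the same way from $C'^\circ$ and $v$. We check that $f(u')+g(v')\preceq\ell_n(u',v')$ for all $u',v'$.

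The sum is at most $0$ if one value is $-D$ or if both nodes lie in $Z$. In every other case the two nodes lie in different communities. If both are in $C^\circ\cup C'^\circ$, the sum is $D$ and (c) applies. If exactly one is, the sum is at most $(D+X)/2$, which is at most $J$ by Lemma~\ref{lem:rec}(i), and (b) applies. If neither is, the sum is at most $X$ and (a) applies.

The set $\{f=-D\}$ has $m_u$-mass $O(\gamma)$, and likewise for $g$ and $m_v$. Therefore
\[
W(m_u,m_v)\succeq\int f\,dm_u+\int g\,dm_v\succeq\alpha X+\beta(1-s)D,
\]
and \eqref{eq:rule} gives (a).

\emph{Bound (d).} Let $u\in C$ and $v\in C^\circ\setminus\{u\}$, so that $K_v\approx U_C$. Sending the outside mass of $K_u$ through $u$ to the core gives
\[
W(K_u,K_v)\preceq\sum_{v'\notin C}K_u(v')\big(\ell_n(u,v')+\ell_n(u,v)\big).
\]
Up to $O(\gamma)$, this sum is the fraction in Lemma~\ref{lem:pull}, where $y=\min\{\ell_n(u,v),Y\}$ and $\nu$ places mass $1/a_C$ at $\max\{\ell_n(u,v'),X\}$ for each outside neighbor $v'$ of $u$. Hence $W(K_u,K_v)\preceq sJ$, and \eqref{eq:up} gives (d).
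\end{proof}

\subsection{Amplification of a constant gap}

We will apply the next lemma both to the true partition and to a false one, so we state it for a general partition into cliques. Edges inside a part are \emph{internal}, and the others are \emph{external}. Constants may depend on $p$ and $\theta$.

\begin{lemma}\label{lem:trap}
For every $B\ge1$ there is $R$ such that for every $\Lambda\ge R$ there are $c_0,c>0$ with the following property. Let $V$ be partitioned into cliques, let $\rho>0$ be the fraction of external edges, and assume $\max\{\rho,\gamma\log(1/\rho)\}\le c_0$. Assume that for each part $A$:
\begin{itemize}
\item each node of $A$ has at most $2(|A|-1)$ neighbors outside $A$;
\item there is $A^\circ\subseteq A$ with $|A\setminus A^\circ|+1\le2\gamma(|A|-1)$ such that, for each $n$ and $u\in A$, the weight $w_n(uv)$ is the same for all $v\in A^\circ\setminus\{u\}$.
\end{itemize}
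Assume that at some time $N$ the weights $\bar w_N$ lie in $[1/2,B]$ on internal edges and in $[R,\Lambda]$ on external edges. Then \eqref{eq:concl} holds for this partition throughout \eqref{eq:window}. Moreover, for $N\le n\le N+T$, all weights $w_n/\sigma_N$ and all internal weights $\bar w_n$ are bounded in terms of $B$ and $\Lambda$.
\end{lemma}

\begin{proof}
Shift time and rescale so that $N=0$ and $\sigma_0=1$. Choose $R\ge16B$ so large that
\[
e_j:=\exp\Big(-\tfrac12\big(\tfrac{R}{8B}\big)^pq^{-jp/2}\Big)
\qquad\text{satisfies}\qquad R\sum_{j\ge0}q^{-j-1}e_j\le\tfrac1{10}.
\]
Put
\[
\Lambda'=\Lambda+\frac{4B}{1-\sqrt q}+3,\qquad
\delta=\exp\Big(-\tfrac14\Big(\frac{R}{4(1+\Lambda')\rho}\Big)^p\Big),\qquad q_\pm=2^{\pm1/T}q .
\]
For small $c_0$ we have $\delta\le\rho$, $(1+\Lambda')\rho\le1$ and $q_+\le\sqrt q$. Let $I_n$ be the largest internal weight, and let $L_n^-$ and $L_n^+$ be the smallest and largest external weights. We prove by induction that, for $0\le n\le1/\delta$,
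\begin{equation}\label{eq:ind}
I_n\le2Bq_+^n+\delta,\qquad \min w_n\ge\tfrac12q_-^n,\qquad L_n^-\ge R/2,\qquad L_n^+\le\Lambda' .
\end{equation}
This holds at $n=0$. Suppose that it holds up to time $n$.

\emph{Step 1: the normalization.} We have $I_n\le3B\le R/4$ and
\begin{equation}\label{eq:sigma}
\rho R/2\le\sigma_n\le I_n+\rho\Lambda'\le\max\{4Bq^{n/2},\,2(1+\Lambda')\rho\}\le4B .
\end{equation}
If $n\le T$, then $I_n\le(4B+1/q)q^n$ and $\sigma_n\ge\min w_n\ge q^n/4$. If $n\ge T$, then
\begin{equation}\label{eq:late}
I_n\le4B\rho\,q^{(n-T)/2}+\delta,\qquad 8B\rho\le\sigma_n\le(4B+1+\Lambda')\rho .
\end{equation}
In both cases $I_n/\sigma_n\le16B+4/q$. So for $u\in A$, the atoms of $K_u$, and those of $K_u$ conditioned on $A$, are $O(1/(|A|-1))=O(\gamma)$. The conditioned measure is constant on $A^\circ\setminus\{u\}$, so it is within $O(\gamma)$ of the uniform measure on $A^\circ$ in total variation. Here the implied constants depend only on $B,p,\theta$, and not on $n$.

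\emph{Step 2: the outside mass.} Put $\xi_n=\exp(-\frac12(R/(2\sigma_n))^p)$. By \eqref{eq:sigma}, $\xi_n\le e_n+\delta^2$. An external edge $uv$ with $u\in A$ has weight $t\ge R/2\ge2I_n$, so
\[
K_u(v)\le\frac{\exp(-(t^p-I_n^p)/\sigma_n^p)}{|A|-1}\le\frac{\exp(-\frac12(t/\sigma_n)^p)}{|A|-1}.
\]
The function $t\exp(-\frac12(t/\sigma_n)^p)$ decreases for $t\ge2\sigma_n$, and $R/2\ge2\sigma_n$. Hence
\begin{equation}\label{eq:out}
K_u(V\setminus A)\le2\xi_n,\qquad \sum_{v\notin A}K_u(v)\big(w_n(uv)+I_n\big)\le\tfrac32R\xi_n .
\end{equation}

\emph{Step 3: one iteration.} By \eqref{eq:out}, moving $K_u$ to its conditioned version costs at most $\frac32R\xi_n$. So an internal edge $uv$ has $W_n(K_u,K_v)\le O(\gamma)I_n+3R\xi_n$. An external edge $uv$ with $u\in A$ has $W_n(K_u,K_v)\le w_n(uv)+2I_n+3R\xi_n$, by transport through that edge. It also has $W_n(m_u,m_v)\ge(1-4\xi_n)L_n^-$, by the $1$-Lipschitz function $L_n^-\mathbf 1_A$. For small $c_0$ the product $\gamma T$ is small, so $q_-\le q-O(\gamma)$ and $q+O(\gamma)\le q_+$. Lemma~\ref{lem:basic} therefore gives
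\begin{align*}
I_{n+1}&\le q_+I_n+3R\xi_n,& \min w_{n+1}&\ge q_-\min w_n,\\
L^-_{n+1}&\ge(1-4\xi_n)L_n^-,& L^+_{n+1}&\le L_n^++2I_n+3R\xi_n .
\end{align*}
The same inequalities hold at all earlier times. If $n+1\le1/\delta$ and $c_0$ is small, then $\sum_{j\le n}\xi_j\le\frac1{10R}+\delta\le\frac1{5R}$ and $\sum_{j\le n}I_j\le\frac{2B}{1-\sqrt q}+1$. This proves the last three bounds of \eqref{eq:ind} at time $n+1$. The first follows from
\[
I_{n+1}\le q_+^{n+1}\Big(B+3R\sum_{j\ge0}q^{-j-1}e_j\Big)+\frac{3R\delta^2}{1-\sqrt q}\le2Bq_+^{n+1}+\delta .
\]

This completes the induction. For $T\le n\le1/\delta$, \eqref{eq:late} gives
\[
\frac{I_n}{\sigma_n}\le\tfrac12q^{(n-T)/2}+\frac\delta\rho,\qquad
\frac{L_n^-}{\sigma_n}\ge\frac{R}{2(4B+1+\Lambda')\rho}.
\]
Choosing first $c$ and then $c_0$ small yields \eqref{eq:concl}. The last assertion of the lemma follows from \eqref{eq:ind} and Step 1.
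\end{proof}

\subsection{Completion of the proof}

The bounds on $\lambda^*$ were proved in Lemma~\ref{lem:rec}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma~\ref{lem:rec}(ii), $B=2\sup_nY_n+1$ is finite. Take $R$ from Lemma~\ref{lem:trap}, choose $N$ with $X_N\ge R+1$, and put $\Lambda=R+(3/q)^N$. By (G1), $\rho\le\lambda/(1+\lambda)<3/5$. So a small value of $\gamma\log(1/\rho)$ forces $\gamma$ to be small, and then $\rho=O(\gamma)$ is small too.

Lemmas~\ref{lem:rec}(ii) and~\ref{lem:compare} give (a)--(d) at time $N$. By (d) and the triangle inequality, $\ell_N\preceq2Y_N$ on all intra-community edges. With (a) and \eqref{eq:facts}, this shows that $\bar w_N\in[1/2,B]$ inside communities and $\bar w_N\in[R,\Lambda]$ between them. The communities and their cores satisfy the structural assumptions of Lemma~\ref{lem:trap}, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
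Take the graphs $G_r$ of Section~\ref{sec:construction} and use the notation of Appendix~\ref{app:compare}. Put $A_P=C_P\setminus\{u_P\}$, and call the edges from $u_P$ to $A_P$ \emph{spokes}. We claim that for each fixed $n$ the bounds (a)--(d) hold, and that
\begin{equation}\label{eq:track}
\ell_n\approx
\begin{cases}
X_n&\text{on hub-to-hub edges},\\
Y_n&\text{on spokes},\\
1&\text{on edges inside }A_P,\\
D_n-2&\text{on shortcuts}.
\end{cases}
\end{equation}
This is true at $n=0$. Suppose that it is true at time $n$. Then $K_v\approx U_{C_P}$ for $v\in A_P$, and $K_{u_P}\approx(1-s_n)U_{C_P}+s_nU$, where $U$ is uniform on the hubs. Any two points of the plane lie on a line, so any two core nodes are at distance $\preceq D_n$. Any hub is at distance $\preceq J_n$ from any core node. On the four types of edges, $W(K_u,K_v)$ is therefore at most
\[
(1-s_n)D_n,\qquad s_nJ_n,\qquad 0,\qquad D_n,
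\]
up to $O(\gamma)$. By \eqref{eq:up}, the four upper bounds in \eqref{eq:track} hold at time $n+1$, and so does (d).

Lemma~\ref{lem:compare} gives (a)--(c) at time $n+1$. The lower bound for hub-to-hub edges is (a), and that for edges inside $A_P$ is \eqref{eq:facts}. The lower bound for shortcuts follows from (c) and the triangle inequality. For a spoke $u_Pv$, use $f=\min\{\ell_n(\cdot,A_P),J_n\}$. A path from $A_P$ to $u_P$ contains a spoke. A path from $A_P$ to another hub contains both a spoke and an inter-community edge. So $f(u_P)\succeq Y_n$, $f\succeq J_n$ on the other hubs, and $\int f\,dm_v\approx0$. Hence $W(m_{u_P},m_v)\succeq\alpha Y_n+\beta s_nJ_n$, and \eqref{eq:rule} completes the induction.

Now partition $V$ into the sets $A_P$ and the clique of all hubs. For $A=A_P$ take $A^\circ=C_P^\circ$. For the hub clique take $A^\circ=A$. This is allowed because the affine group acts on $G_r$ and is doubly transitive on hubs, so all hub-to-hub edges have the same weight. A hub has $b$ neighbors in its part and $a\le b$ outside it. A node of $A_P$ has $a-1$ neighbors in its part and at most $r$ outside it. The structural assumptions of Lemma~\ref{lem:trap} thus hold for large $r$.

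By Lemma~\ref{lem:rec}(iii), we may take $B=\sup_nX_n+1$ and then choose $N$ with $\min\{Y_N,D_N-2\}\ge R+1$. By \eqref{eq:track}, Lemma~\ref{lem:trap} applies to the new partition for large $r$, with $\Lambda=D_N$. Its fraction of external edges is of order $r^{-2}$, as is $\rho$. After adjusting $N$ and $c$, we conclude that throughout \eqref{eq:window} the spokes have weight at least $c/\rho>1$ and the hub-to-hub edges have weight less than $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:gab}}\label{app:gab}

We use the unnormalized weights $w_n$, and a prime denotes the next iterate. The reduction to three edge types is due to \citet{ni}. The transport formulas below extend theirs for $(\alpha,p)=(0,0)$ and those of \citet{qh} for $(\alpha,p)=(1/2,2)$.

Consider a community $C$ with one gateway $u$ and $a\ge2$ core nodes. Let $y$ be its gateway-to-core weight and $z$ its core weight. For a core node $i$ put
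\[
t=K_i(u),\qquad s=K_u(V\setminus C),\qquad S=\sum_{v\notin C}K_u(v)w(uv).
\]

\begin{lemma}\label{lem:single}
If $t\le1/a$ and $\alpha+\beta(s-t)\ge0$, then
\[
y'=y+\theta\big(S-(1-s+t)y\big)+\varepsilon\Big(\frac{\beta(1-s)}a-\alpha\Big)_+z,\qquad
z'=\Big(1-\varepsilon+\varepsilon\Big|\alpha-\frac{\beta(1-t)}{a-1}\Big|\Big)z .
\]
If $\alpha\ge1/2$, these hypotheses hold at every iteration, the term with $(\cdot)_+$ vanishes, and
\begin{equation}\label{eq:yz}
z'\le(q-\theta/a)z,\qquad y'-z'\ge(q-\theta/a)(y-z)+\theta S>0 .
\end{equation}
\end{lemma}

\begin{proof}
The measures of two core nodes differ only at those two nodes, which gives $z'$. When $m_i$ is moved to $m_u$, all mass bound for $V\setminus C$ passes through $u$. We may therefore place that part of $m_u$ at $u$ and add $\beta S$ to the cost. After this change, $u$ has a deficit of $\alpha+\beta(s-t)$. Each core node other than $i$ has a surplus of $\beta(\frac{1-t}{a-1}-\frac{1-s}a)\ge0$, and $i$ has a deficit of $(\beta(1-s)/a-\alpha)_+$. All surplus lies in the core, so filling these deficits costs $y$ per unit at $u$ and $z$ per unit at $i$. This gives $y'$.

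Let $\alpha\ge1/2$. Then $\alpha\ge\beta$, and $z\le y$ implies $t\le1/a\le(1-t)/(a-1)$. The two formulas then give \eqref{eq:yz}, so $z\le y$ persists.
\end{proof}

On $G(a,b)$ we have $S=sx$. For two gateways $u$ and $v$, the measures $m_u$ and $m_v$ agree on the other gateways. A mass $\beta(1-s)$ leaves one core, the same mass enters the other core, and a net mass $1-\beta s(1+1/b)$ crosses $uv$. This last quantity is nonnegative if $\alpha\ge1/2$ or $p=0$. In both cases,
\begin{equation}\label{eq:x}
x'=\big(1-\theta s(1+1/b)\big)x+2\theta(1-s)y .
\end{equation}
The three edge types occur in the proportions $b:2a:a(a-1)$. For integers $a\ge2$, direct substitution shows that
\begin{equation}\label{eq:bstar}
b<b^*\iff2b+1\le3a,\qquad b\le b^*\iff b(2a-1)<3a^2 .
\end{equation}

\begin{proof}[Proof of (i)]
Here $s=b/(a+b)\ge1/a=t$, so Lemma~\ref{lem:single} applies. The vector $(x,y)^{\top}$ is multiplied by $qI+\theta A$, where
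\[
A=\begin{pmatrix}\frac{a-1}{a+b}&\frac{2a}{a+b}\\[3pt]\frac b{a+b}&\frac b{a+b}-\frac1a\end{pmatrix},
\]
and a fixed nonnegative multiple of $z$ is added to $y$. The matrix $A$ is nonnegative and primitive. Both of its column sums exceed $1/2$, so its Perron root satisfies $\mu>1/a$. Since $z_n\le(q+\theta/a)^n$, the vector $(x_n,y_n)/(q+\theta\mu)^n$ converges to a positive multiple of the Perron vector $(1,k)$, and $z_n/x_n\to0$. The eigenvector equation is $Q(k)=0$. As $Q(0)<0$, we have $k<1$ exactly when $Q(1)=3a^2-b(2a-1)>0$, that is, when $b\le b^*$.

Put $m=b+a(a-1)$. The normalized weight $y_n/\sigma_n$ tends to $k(m+2a)/(b+2ak)$, which exceeds $1$ exactly when $k>b/m$. This is always the case, because $m(2a-1)>2a^2$ and hence
\[
\frac{m^2}{b}\,Q(b/m)=2a^2b-m\big((2a-1)b+a^2(a-2)\big)<0 .
\]
So surgery removes the gateway-to-core edges for all large $n$.
\end{proof}

\begin{proof}[Proof of (ii)]
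Here $\theta\le1/2$, and $y_n>z_n$ for $n\ge1$ by \eqref{eq:yz}. By Lemma~\ref{lem:single} and \eqref{eq:x}, we have $x'-y'=c_1x-c_2y$, where
\[
c_1=1-\theta s(2+1/b),\qquad c_2=1-\theta\big(3(1-s)+t\big),\qquad c_1-c_2=\theta\big(3+t-s(5+1/b)\big).
\]
Let $b<b^*$ and $x\ge y$. Then $s\le b/(a+b)$, so $c_1>0$, and $s(5+1/b)\le3$ by \eqref{eq:bstar}. Therefore
\begin{equation}\label{eq:first}
x'-y'\ge(c_1-c_2)y\ge\theta ty>0 .
\end{equation}
Let $b>b^*$ and $y\ge x$. Then $s\ge b/(a+b)>3/5$, so $c_2>0$. Also $s(5+1/b)\ge3+1/a\ge3+t$ by \eqref{eq:bstar}. Therefore $y'-x'\ge(c_2-c_1)x\ge0$. Both claims follow by induction.
\end{proof}

\begin{proof}[Proof of (iii)]
The assumption $b<b^*$ gives $3b\le a(a+1)$, that is, $\rho\le1/4$. Put $\tau=y/x\le1$ and $\zeta=\exp(-(x^p-y^p)/\sigma^p)$, so that $s/(1-s)=\zeta b/a$. Lemma~\ref{lem:single} and \eqref{eq:x} give
\[
\tau'-\tau=\omega\Big(\zeta\,\frac{b+(b+1)\tau}a-\tau-2\tau^2-\frac{t\tau}{1-s}\Big),\qquad \omega=\frac{\theta(1-s)x}{x'} .
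\]
Since $1-s\ge2/5$ and $1/2\le x'/x\le2$, we have $\theta/5\le\omega\le1$. Also $b+(b+1)\tau\le(b+\frac12)(1+\tau)\le\frac32a(1+\tau)$. Thus
\begin{equation}\label{eq:tau}
\tau'\le\tau+\omega\big(\tfrac32\zeta(1+\tau)-\tau-2\tau^2\big).
\end{equation}
Because $z\le y$, the mean satisfies $\rho\le\sigma/x\le\rho+(1-\rho)\tau\le1$.

Suppose that $\rho\le\tau\le1$. Then $(\rho+(1-\rho)\tau)^2\le\tau$, since the left side is convex and the inequality holds at both endpoints. Using $p\ge2$, we get
\[
\log(1/\zeta)\ge(x/\sigma)^2(1-\tau^2)\ge1/\tau-\tau\ge2\log(1/\tau).
\]
Substituting $\zeta\le\tau^2$ in \eqref{eq:tau} gives $\tau'\le\tau-\frac\theta5\tau(1-\tau)$. So the quantity $(1-\tau)/\tau$ grows by a factor of at least $1+\theta/5\ge e^{\theta/6}$. At $n=1$ it is at least $\theta/(2a)$, by \eqref{eq:first}, and it is less than $1/\rho-1$ as long as $\tau>\rho$. Hence, for every $n\ge1+\frac6\theta\log\frac{2a}{\theta\rho}$, we have $\tau\le\rho$ at some iteration not later than $n$.

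Suppose that $\tau\le\rho$. Then $x/\sigma\ge1/(2\rho)$, so $\log(1/\zeta)\ge(2\rho)^{-p}-\frac14$. Hence
\[
\tfrac32\zeta(1+\tau)\le\tau_*:=3\exp\big(-(2\rho)^{-p}\big)\le\rho,
\]
where the last step uses $\rho\le1/4$ and $p\ge2$. By \eqref{eq:tau}, $\tau'\le(1-\omega)\tau+\omega\tau_*$. Thus $\tau\le\rho$ persists and $\limsup\tau\le\tau_*$. In this range $z\le y\le\rho x\le\sigma<x$, so surgery is exact.
\end{proof}

\section{Proof of Proposition \ref{prop:window}}\label{app:window}

Both families below satisfy the hypotheses of Theorem~\ref{thm:main}(i) with $\lambda=1$ when $a$ is large. By \eqref{eq:facts} and the last assertion of Lemma~\ref{lem:trap},
\begin{equation}\label{eq:early}
w_n=O(1)\quad\text{and}\quad K_u(v)=O(1/a_C)\ \ (u\in C)\qquad\text{for }n\le n_0:=T+N=O(\log a).
\end{equation}

\begin{proof}[Proof of (i)]
On $G(a,a)$ we have $\rho=1/(a+2)$. Surgery removes nothing at $n=0$. For $1\le n\le T$ and large $a$, \eqref{eq:yz} gives $y_n-z_n\ge\frac\theta2(q-\theta/a)^{n-1}\ge\frac\theta4q^n$. Exactness requires $y_n\le\sigma_n$, which is equivalent to $x_n-y_n\ge(a-1)(y_n-z_n)$. By \eqref{eq:early} this forces $q^n=O(\rho)$, that is, $n\ge T-O(1)$.
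\end{proof}

\begin{proof}[Proof of (ii)]
Take three communities with $a$, $a^2$ and $a^2$ core nodes and one gateway each. Label the gateways $1,2,3$ and add the edges $12$ and $23$. Then $\gamma=1/a$ and $\rho\asymp a^{-4}$. Let $x_{12}=x_{21}$ and $x_{23}=x_{32}$ be the weights of these two edges, and put $F_{ij}=K_i(j)x_{ij}$. Let $y_i,s_i,t_i$ be the quantities of Lemma~\ref{lem:single} for community $i$.

For each of the two edges, all surplus mass lies on one side and all deficit on the other. Hence
\begin{align*}
x_{12}'&=x_{12}+\theta\big((1-s_1)y_1+(1-s_2)y_2+F_{23}-F_{12}-F_{21}\big),\\
x_{23}'&=x_{23}+\theta\big((1-s_3)y_3+(1-s_2)y_2+F_{21}-F_{32}-F_{23}\big).
\end{align*}
Put $\Psi=y_1+x_{12}+y_2$ and $\Phi=x_{23}-x_{12}-y_1$. With Lemma~\ref{lem:single} we obtain
\begin{align}
\Psi'-\Psi&=\theta(2F_{23}-t_1y_1-t_2y_2),\label{eq:Psi}\\
\Phi'-\Phi&=\theta\big(2F_{21}-2F_{23}-F_{32}+t_1y_1+(1-s_3)y_3\big).\label{eq:Phi}
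\end{align}
The quantity $\Phi+y_3$ starts at $0$ and has increments $\theta(2F_{21}-2F_{23}+t_1y_1-t_3y_3)$. The first increment contains the term $\theta/a$, and by \eqref{eq:early} the negative terms are $O(a^{-2})$ up to time $n_0$. So $\Phi+y_3\ge\theta/a-O(a^{-2}\log a)$ at time $n_0$.

Suppose that surgery is exact for $n_0\le n\le n_1$. For these $n$, core edges have weight at most $q^n\le\rho$. Gateway-to-core edges have weight at most $\sigma$ and make up less than half of $E$. Therefore
\begin{equation}\label{eq:mean}
\rho x_{23}/2\le\sigma<x_{12},\qquad \sigma\le2\rho\big(1+\max\{x_{12},x_{23}\}\big).
\end{equation}
In particular $y_3=O(\rho)$ at time $n_0$. Let $\Psi_0=O(1)$ be the value of $\Psi$ at that time. We claim that, for large $a$ and $n_0\le n\le n_1$,
\begin{equation}\label{eq:claim}
\Phi\ge\frac\theta{2a},\qquad \Psi\le\Psi_0+\rho^2\Phi .
\end{equation}
This holds at $n_0$. If it holds at $n$, then $x_{12}<x_{23}$ and $1+x_{23}\le1+\Psi+\Phi=O(a\Phi)$. By \eqref{eq:mean}, $\sigma=O(a^{-3}\Phi)$, so $(x_{23}-x_{12})/\sigma\ge a^2$. Since $y_2,y_3\le\sigma$, we have
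\[
F_{21}\ge\frac{x_{12}\,e^{-(x_{12}/\sigma)^p}}{a^2+2},\qquad
\max\{F_{23},F_{32}\}\le\frac{x_{23}\,e^{1-(x_{23}/\sigma)^p}}{a^2}.
\]
Together with $x_{23}/x_{12}\le2/\rho$, these bounds give $2F_{23}+F_{32}\le\rho^2F_{21}$. By \eqref{eq:Psi} and \eqref{eq:Phi}, we get $\Phi'-\Phi\ge\theta F_{21}$ and $\Psi'-\Psi\le\rho^2(\Phi'-\Phi)$. So \eqref{eq:claim} persists.

Finally, \eqref{eq:mean} gives $x_{12}>\rho\Phi/2$ and $x_{12}/\sigma\le2/\rho$. Hence $\theta F_{21}\ge e^{-(3/\rho)^p}\Phi$ for large $a$, and $\Phi$ grows by a factor of at least $1+e^{-(3/\rho)^p}$ at each step. On the other hand, $\rho\Phi/2<x_{12}\le\Psi_0+\rho^2\Phi$ forces $\Phi=O(1/\rho)$. It follows that $n_1-n_0=O(e^{(3/\rho)^p}\log a)$. For large $a$, surgery must therefore fail to be exact at some iteration between $n_0$ and $\exp((4/\rho)^p)$.
\end{proof}

\end{document}
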